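\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\A}{\mathfrak A}
\newcommand{\f}{\mathfrak f}
\newcommand{\T}{\mathcal T}
\newcommand{\rep}{\mathcal R}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\step}{\mathrel{\triangleright}}
\newcommand{\cn}{\mathbin{\underline{@}}}
\newcommand{\val}[1]{[\![#1]\!]}

\begin{document}

\title[A Finite Congruence for Runs of Trivial Automata]{A Finite
Congruence on Applicative Terms\\ for Runs of Trivial Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aehlig showed that it is decidable whether a non-deterministic tree
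automaton with trivial acceptance condition has a run on the tree
defined by a simply-typed recursion scheme of any level, where
undefined subtrees impose no constraint. We give a short,
self-contained proof in the style of Myhill and Nerode. Identify two
closed terms if, on all arguments, they yield trees accepted from the
same states. Exchanging the head of a term shows that this is a
congruence, and counting bounds its index at each type. Hence a run
exists if and only if one of finitely many multiplication tables
passes a local test.

The proof needs no denotational model, intersection types, logical
relation, or normalisation or approximation theorem. It also covers
continuous normal forms of closed regular simply-typed lambda-trees
of ground type.
\end{abstract}

\maketitle

\section{Introduction and Related Work}

A recursion scheme is a finite system of simply-typed equations that
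defines a possibly infinite tree. Knapik, Niwi\'nski and
Urzyczyn~\cite{KNU} proved that this tree has a decidable monadic
second order theory if the scheme obeys a syntactic restriction
called safety, and Ong~\cite{Ong} removed the restriction by means of
game semantics. Independently, Aehlig~\cite{Aehlig} treated
unrestricted schemes for automata with trivial acceptance condition.
His main theorem~\cite[Theorem~9.1]{Aehlig} says that the following
problem is decidable.
\medskip
\begin{quote}
The input is a recursion scheme of any level and a non-deterministic
tree automaton with trivial acceptance condition. Is there a run of
the automaton on the tree that the scheme defines?
\end{quote}
\medskip
Here, as in Aehlig's article, a subtree left undefined by a diverging
computation puts no constraint on the run. We give a new proof of
this theorem, and of the version for regular lambda-trees from which
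he derives it~\cite[Corollary~8.11]{Aehlig}.

Several proofs are known. Aehlig builds a calculus over a finite type
hierarchy. He shows soundness by a depth-indexed logical relation and
completeness by a canonical semantics of open terms.
Kobayashi~\cite{Kob09,Kob13} characterises acceptance by an
intersection type system. Broadbent and Kobayashi~\cite{BK} compute
such types by saturation, and Jochems, Jones and Ramsay~\cite{JJR}
give a related procedure based on resolution. Parys~\cite{Parys}
lowers the level of the scheme one step at a time, and justifies each
step by reordering reductions. The shortest presentation we know is
that of Salvati and Walukiewicz~\cite[Proposition~3.2]{SW}, who
evaluate the scheme by greatest fixed points in finite lattices of
monotone functions. It rests on the approximation theorem, that a term
has the same value as its B\"ohm tree, which they quote from the
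literature~\cite[Proposition~2.4]{SW}.

Each of these proofs designs a representation of higher-type
behaviour, and then has to show that it agrees with evaluation. Our
observation is that no representation has to be designed. Call two
closed terms equivalent if the automaton cannot tell them apart on
any list of arguments. One paragraph (Lemma~\ref{lem:context}) shows
that this equivalence respects application. A class of type
$\sigma\to\tau$ is therefore determined by a function on classes, so
the number of classes has a computable bound. We never find out what
the classes are. We try all multiplication tables within the bound,
and this is harmless, because every table that is consistent with the
rules of the scheme yields a run. The argument uses just one fact
about evaluation: a single rewriting step at the head commutes with
substitution.

The ingredients have a history. Lemma~\ref{lem:context} is a version
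of Milner's context lemma~\cite{Milner}, and the exchange of the head
occurrence is the classical way to prove such lemmas; see also Jim and
Meyer~\cite{JM}. The counting argument is familiar from finitary PCF,
and the passage to the quotient is that of Myhill and
Nerode~\cite{Nerode}. Closest to our tables is the work of Kobayashi
and Li~\cite{KL}, who use finite automata on applicative terms, and
regular invariants, in a necessarily incomplete procedure for
recursively typed schemes. That the accepted terms of a simply-typed
scheme form a regular language is also known, as a consequence of the
proofs by types or models; compare~\cite{BK}. What is new, as far as
we know, is to obtain this regularity first, from the context lemma
alone, and to deduce decidability from it.

Sections~\ref{sec:automata} and~\ref{sec:schemes} introduce automata
and schemes, and bring schemes into a form with a single kind of
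rule. Section~\ref{sec:lambda} brings regular lambda-trees into the
same form; a reader interested only in recursion schemes may skip it.
The proof proper consists of Section~\ref{sec:sound} on soundness and
Section~\ref{sec:complete} on completeness. Section~\ref{sec:mc}
states the decidability results. None of the proofs relies on a cited
result.

\section{Trees and Trivial Automata}\label{sec:automata}

Let $\Sigma$ be a finite alphabet in which each letter $\f$ has an
arity $\sharp\f\geq0$. A \emph{$\Sigma$-tree} is a finite or infinite
ordered tree labelled by letters, such that a node labelled $\f$ has
$\sharp\f$ children. A \emph{partial} $\Sigma$-tree may also have
leaves labelled $\bot\notin\Sigma$, read as ``undefined''.

\begin{defi}[Trivial Automaton, Run]
A \emph{trivial automaton} $\A$ over $\Sigma$ consists of a finite set
$Q$ of states, a set $I\subseteq Q$ of initial states, and sets
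$\delta(q,\f)\subseteq Q^{\sharp\f}$ for $q\in Q$ and $\f\in\Sigma$.

A \emph{run} on a possibly partial $\Sigma$-tree $T$ assigns a state
to each node so that, whenever a node has label $\f\in\Sigma$ and
state $q$, the tuple of states of its children lies in
$\delta(q,\f)$. We write $\A,q\models T$ if some run assigns $q$ to
the root. The automaton \emph{accepts} $T$ if $\A,q\models T$ for some
$q\in I$.
\end{defi}

\section{Recursion Schemes and their Guarded Form}\label{sec:schemes}

\emph{Types} are generated from the ground type $\iota$ by
$\sigma\to\tau$. \emph{Terms} are finite expressions formed from typed
symbols and typed variables by well-typed application; there are no
binders. A term is \emph{closed} if it has no variables, and
\emph{ground} if it has type $\iota$. Every term can be written
uniquely as $h\,u_1\ldots u_k$, where the \emph{head} $h$ is a symbol
or a variable. Substitutions and lists of arguments are always assumed
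to respect types.

\begin{defi}[Recursion Scheme]
The symbols of a \emph{recursion scheme} over $\Sigma$ are the letters
$\f\in\Sigma$, of type $\iota\to\dots\to\iota\to\iota$ with
$\sharp\f$ arguments, and finitely many non-terminals, among them a
ground start symbol $S$. Each non-terminal $F$ has one equation
$F\vec x=e$. Both sides are ground terms, and the variables $\vec x$
are distinct and include those of $e$.

A closed ground term \emph{denotes} the following partial tree.
Rewrite $F\vec u$ to $e[\vec u/\vec x]$ for as long as the head is a
non-terminal. If this goes on forever, the tree is $\bot$. If it ends
in $\f\,t_1\ldots t_r$, the tree has root $\f$, with the trees denoted
by $t_1,\ldots,t_r$ below it. The scheme \emph{defines} the tree
denoted by $S$.
\end{defi}

It saves case distinctions to let every rewriting step produce a
letter.

\begin{defi}[Guarded Scheme]
A \emph{guarded scheme} over $\Sigma$ is a finite set of typed
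symbols, among them a ground symbol $S$, with one \emph{rule}
\[
  F\vec x\step\f(e_1,\ldots,e_r)
\]
for each symbol $F$. Here $\f\in\Sigma$ has arity $r$, the terms
$F\vec x,e_1,\ldots,e_r$ are ground, and the variables $\vec x$ are
distinct and include those of the $e_j$. A \emph{step} is an instance
\[
  F\vec u\step\f(e_1[\vec u/\vec x],\ldots,e_r[\vec u/\vec x])
\]
of a rule, where the terms $\vec u$ need not be closed.
\end{defi}

A ground term whose head is a symbol has exactly one step, and a
substitution instance of a step is a step. In particular, each closed
ground term $t$ has a step $t\step\f(t_1,\ldots,t_r)$, and the
equations
\[
  \T(t)=\f(\T(t_1),\ldots,\T(t_r))
\]
define $\Sigma$-trees $\T(t)$ from the root downwards.

To make a scheme guarded we use a delay letter, as
in~\cite{Aehlig}, where the device is traced to Mints.

\begin{prop}\label{prop:guard}
From a recursion scheme defining $T$ and a trivial automaton $\A$ one
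can compute a guarded scheme and a trivial automaton $\A'$ such that
$\A$ accepts $T$ if and only if $\A'$ accepts $\T(S)$.
\end{prop}

\begin{proof}
Keep the symbols and add a new unary letter $\rep$. Take the rule
$F\vec x\step\rep(e)$ for each equation $F\vec x=e$, and the rule
$\f\,x_1\ldots x_r\step\f(x_1,\ldots,x_r)$ for each old letter $\f$.
Then $\T(S)$ arises from $T$ by inserting a finite chain of $\rep$s
above each letter and replacing each $\bot$ by an infinite chain of
$\rep$s. Let $\A'$ extend $\A$ by $\delta(q,\rep)=\{q\}$. The runs of
$\A'$ on $\T(S)$ are exactly the runs of $\A$ on $T$ with states
repeated along these chains.
\end{proof}

\section{Regular Lambda Trees as Guarded Schemes}\label{sec:lambda}

A \emph{lambda-tree} is a possibly infinite simply-typed lambda term
with the letters of $\Sigma$ as constants. It is \emph{regular} if it
has finitely many distinct subtrees, and it is then given as a finite
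graph. We recall the normal form used
in~\cite[Definition~5.3]{Aehlig}.

\begin{defi}[Continuous Normal Form]\label{def:cn}
Let $\rep$ and $\beta$ be new unary letters. For closed lambda-trees
$t,\vec t$ with $t\,\vec t$ of ground type, the tree $t\cn(\vec t\,)$
is defined from the root downwards by
\begin{align*}
  (rs)\cn(\vec t\,)&=\rep\bigl(r\cn(s,\vec t\,)\bigr),\\
  (\lambda x.r)\cn(s,\vec t\,)&=\beta\bigl(r[s/x]\cn(\vec t\,)\bigr),\\
  \f\cn(t_1,\ldots,t_k)&=\f\bigl(t_1\cn(),\ldots,t_k\cn()\bigr).
\end{align*}
The \emph{continuous normal form} of a closed lambda-tree $t$ of
ground type is $t^\beta=t\cn()$.
\end{defi}

Lambda lifting~\cite{Johnsson} turns these clauses into guarded rules.

\begin{prop}\label{prop:lambda}
From a closed regular lambda-tree $t$ of ground type one can compute a
guarded scheme with $\T(S)=t^\beta$.
\end{prop}

\begin{proof}
To each subtree $u$ of $t$ we assign a term $u^*$ with the same type
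and the same free variables. For a variable put $x^*=x$. Otherwise put
$u^*=F_u\vec y$, where $F_u$ is a new symbol and $\vec y$ lists the
free variables of $u$; these can be read off the graph. Let $S=t^*$.
According to the form of $u$, the rule for $F_u$ is
\[
  (rs)^*\,\vec z\step\rep(r^*s^*\vec z),\qquad
  (\lambda x.r)^*\,x\,\vec z\step\beta(r^*\vec z),\qquad
  \f^*\,\vec z\step\f(\vec z),
\]
with fresh variables $\vec z$ that make the left side ground.

Inductively, call $F_u\vec c$ a \emph{closure} if $\vec c$ consists of
one closure for each free variable of $u$. It represents the closed
lambda-tree $|F_u\vec c\,|=u[\,|\vec c\,|/\vec y\,]$. If $v$ is any
subtree of $t$ and $\theta$ substitutes closures for its free
variables, then $v^*\theta$ is a closure representing $v\bar\theta$,
where $\bar\theta(y)=|\theta(y)|$.

We claim that $\T(c\,\vec d\,)=|c|\cn(|\vec d\,|)$ for all closures
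$c,\vec d$ with $c\,\vec d$ ground. Write $c=u^*\theta$, where $u$ is
not a variable and the domain of $\theta$ is the set of free variables
of $u$. In the three cases for $u$, the step of $c\,\vec d$ leads to
\[
  \rep\bigl((r^*\theta)(s^*\theta)\,\vec d\,\bigr),\qquad
  \beta\bigl((r^*\theta')\,d_2\ldots d_k\bigr),\qquad
  \f(d_1,\ldots,d_k),
\]
where $\theta'$ extends $\theta$ by $x\mapsto d_1$. As all substituted
lambda-trees are closed, $r^*\theta'$ represents
$(r\bar\theta)[\,|d_1|/x]$. So, on passing to the represented
lambda-trees, these are the three clauses of
Definition~\ref{def:cn}. By induction on $n$, the two sides of the
claim agree up to depth $n$, for all $c$ and $\vec d$ simultaneously.
Now take $c=S$.
\end{proof}

\section{Finite Tables and Proof of Soundness}\label{sec:sound}

In this section and the next, fix a guarded scheme and a trivial
automaton $\A$ over the same alphabet. For a closed ground term $t$
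put
\[
  \acc(t)=\{q\in Q\mid\A,q\models\T(t)\}.
\]

\begin{defi}[Invariant]
A set $X$ of pairs of a state and a closed ground term is an
\emph{invariant} if, whenever $(q,t)\in X$ and
$t\step\f(t_1,\ldots,t_r)$, there is
$(q_1,\ldots,q_r)\in\delta(q,\f)$ with $(q_j,t_j)\in X$ for all $j$.
\end{defi}

\begin{prop}\label{prop:inv}
The set $\{(q,t)\mid q\in\acc(t)\}$ is an invariant and contains every
invariant.
\end{prop}

\begin{proof}
A run consists of a transition at the root and runs on the subtrees,
which gives the first claim. If $(q,t)$ lies in an invariant $X$, label
the root of $\T(t)$ with $(q,t)$. Whenever a node has been labelled
with a pair in $X$, label its children with the pairs $(q_j,t_j)\in X$
that the definition supplies. The first components form a run.
\end{proof}

Let $\Theta$ be the finite set of all subexpressions of types of
symbols. Every closed term, and every term occurring in a rule, has
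its type in $\Theta$.

\begin{defi}[Table]
A \emph{table} $D$ consists of
\begin{itemize}
\item a finite, possibly empty, set $D_\rho$ for each $\rho\in\Theta$,
\item a map $\cdot\,\colon D_{\sigma\to\tau}\times D_\sigma\to D_\tau$
  for each type $\sigma\to\tau$ in $\Theta$,
\item an element $\val F\in D_\rho$ for each symbol $F$ of type
  $\rho$, and
\item a set $\out(d)\subseteq Q$ for each $d\in D_\iota$.
\end{itemize}
Given a type-respecting assignment $\eta$ of elements to variables,
terms are evaluated by $\val x_\eta=\eta(x)$, $\val F_\eta=\val F$ and
$\val{su}_\eta=\val s_\eta\cdot\val u_\eta$. For closed terms we omit
$\eta$.

The table is \emph{consistent} if, for every rule
$F\vec x\step\f(e_1,\ldots,e_r)$, every assignment $\eta$ to $\vec x$
and every $q\in\out(\val{F\vec x}_\eta)$, there is
$(q_1,\ldots,q_r)\in\delta(q,\f)$ with $q_j\in\out(\val{e_j}_\eta)$ for
all $j$.
\end{defi}

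A table is just a deterministic bottom-up automaton on finite terms.
Its elements carry no structure, and its multiplication is subject to
no laws. Consistency is a finite check.

\begin{lem}\label{lem:table}
If $D$ is consistent, then $X_D=\{(q,t)\mid q\in\out(\val t)\}$ is an
invariant. The converse holds if every element of $D$ is the value of
a closed term.
\end{lem}

\begin{proof}
Consider a closed ground term $F\vec u$ and the rule
$F\vec x\step\f(e_1,\ldots,e_r)$, and put $\eta(x_i)=\val{u_i}$. As
evaluation proceeds bottom-up, we have
$\val{F\vec u}=\val{F\vec x}_\eta$ and
$\val{e_j[\vec u/\vec x]}=\val{e_j}_\eta$. So the invariance condition
at $F\vec u$ is the consistency condition at this rule and this
$\eta$. If every element is the value of a closed term, then every
assignment arises in this way.
\end{proof}

Together with Proposition~\ref{prop:inv}, this gives soundness.

\begin{cor}\label{cor:sound}
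In a consistent table, $\out(\val t)\subseteq\acc(t)$ for every closed
ground term $t$.\qed
\end{cor}

\section{The Congruence and the Proof of Completeness}
\label{sec:complete}

\begin{defi}
For closed terms $s,s'$ of the same type, we write $s\equiv s'$ if
$\acc(s\,\vec u)=\acc(s'\vec u)$ for all lists $\vec u$ of closed terms
that make $s\,\vec u$ ground.
\end{defi}

This is an equivalence relation. By definition it allows us to
exchange $s$ and $s'$ at the head of a term. Since a step looks only at
the head, it allows us to exchange them anywhere.

\begin{lem}[Context Lemma]\label{lem:context}
Let $s\equiv s'$, and let $x$ be a variable of their type. Then
$\acc(e[s/x])=\acc(e[s'/x])$ for every ground term $e$ with no variable
other than $x$.
\end{lem}

\begin{proof}
Let $e$ range over these terms, and write $e[s]$ for $e[s/x]$. By
symmetry and Proposition~\ref{prop:inv} it suffices to show that
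\[
  X=\{(q,e[s'])\mid q\in\acc(e[s])\}
\]
is an invariant. Consider a pair $(q,e[s'])$ with $q\in\acc(e[s])$.

We may assume that the head of $e$ is a symbol. Indeed, if
$e=x\,\vec u$, replace $e$ by $e'=s'\,\vec u$. Its head is a symbol,
because $s'$ is closed. Moreover $e'[s']=e[s']$, and $s\equiv s'$ gives
\[
  \acc(e'[s])=\acc(s'\,\vec u[s])=\acc(s\,\vec u[s])=\acc(e[s]).
\]

So $e$ has a step $e\step\f(e_1,\ldots,e_r)$, with instances
\[
  e[s]\step\f(e_1[s],\ldots,e_r[s])
  \quad\text{and}\quad
  e[s']\step\f(e_1[s'],\ldots,e_r[s']).
\]
By the first instance and $q\in\acc(e[s])$, there is
$(q_1,\ldots,q_r)\in\delta(q,\f)$ with $q_j\in\acc(e_j[s])$ for all
$j$. Hence $(q_j,e_j[s'])\in X$ for all $j$, which is what the second
instance requires.
\end{proof}

Put $N_\iota=2^{|Q|}$ and $N_{\sigma\to\tau}=N_\tau^{N_\sigma}$.

\begin{cor}\label{cor:index}
If $s\equiv s'$ have type $\sigma\to\tau$ and $u\equiv u'$ have type
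$\sigma$, then $su\equiv s'u'$. The closed terms of type $\rho$ fall
into at most $N_\rho$ classes.
\end{cor}

\begin{proof}
We have $\acc(s\,u\,\vec v)=\acc(s'u\,\vec v)=\acc(s'u'\vec v)$, first
by definition and then by Lemma~\ref{lem:context} applied to
$u\equiv u'$ and $e=s'x\,\vec v$.

The bound follows by induction on $\rho$. The class of a ground term
$t$ is determined by $\acc(t)\subseteq Q$. A term $s$ of type
$\sigma\to\tau$ induces, by the first claim, a map $u\mapsto su$ from
classes of type $\sigma$ to classes of type $\tau$. By the definition
of $\equiv$, terms that induce the same map are equivalent.
\end{proof}

\begin{thm}\label{thm:complete}
There is a consistent table with $|D_\rho|\leq N_\rho$ for all
$\rho\in\Theta$, in which $\out(\val t)=\acc(t)$ for every closed
ground term $t$.
\end{thm}

\begin{proof}
Let $D_\rho$ be the set of classes $[s]$ of closed terms of type
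$\rho$. Put $[s]\cdot[u]=[su]$, $\val F=[F]$ and $\out([t])=\acc(t)$.
By Corollary~\ref{cor:index} this is a well-defined table of the
required size. The value of a closed term is its class. So every
element is a value, and $X_D$ is the invariant of
Proposition~\ref{prop:inv}. By Lemma~\ref{lem:table} the table is
consistent.
\end{proof}

\begin{cor}\label{cor:decide}
Given a guarded scheme and a trivial automaton, the set $\acc(S)$ is
computable.
\end{cor}

\begin{proof}
Up to the names of their elements, there are finitely many tables with
$|D_\rho|\leq N_\rho$ for all $\rho\in\Theta$. List them, and return
the union of $\out(\val S)$ over the consistent ones. This set is
contained in $\acc(S)$ by Corollary~\ref{cor:sound}, and it contains
$\acc(S)$ by Theorem~\ref{thm:complete}.
\end{proof}

\section{Model Checking}\label{sec:mc}

Both forms of Aehlig's theorem now follow.

\begin{thm}\label{thm:main}
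Given a simply-typed recursion scheme of any level and a trivial
automaton, it is decidable whether the automaton accepts the tree
defined by the scheme, undefined subtrees imposing no constraint.
\end{thm}

\begin{proof}
Pass to a guarded scheme by Proposition~\ref{prop:guard}, compute
$\acc(S)$ by Corollary~\ref{cor:decide}, and test whether it contains
an initial state.
\end{proof}

\begin{thm}
Given a closed regular simply-typed lambda-tree $t$ of ground type, a
trivial automaton $\A$ over $\Sigma\cup\{\rep,\beta\}$ and a state $q$,
it is decidable whether $\A,q\models t^\beta$. The transitions on
$\rep$ and $\beta$ may be arbitrary.
\end{thm}

\begin{proof}
Combine Proposition~\ref{prop:lambda} with Corollary~\ref{cor:decide}.
\end{proof}

\begin{rem}
Aehlig's complexity bound is retained. Suppose that the automaton and
the types in the recursion scheme are fixed. A table within the bounds
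then consists of a bounded amount of data and one bounded entry for
each symbol, and each rule has to be checked for boundedly many
assignments. Guessing the table thus decides the problem of
Theorem~\ref{thm:main} in non-deterministic linear time. We claim no
improvement on later algorithms such as those
of~\cite{Kob09,BK,Parys}.
\end{rem}

\begin{rem}
That a guarded scheme has finitely many symbols matters only for
effectivity. Corollary~\ref{cor:sound} and Theorem~\ref{thm:complete}
hold with the same proofs for infinitely many symbols; $\Theta$ may
then be infinite, while each $D_\rho$ stays finite. A subtree of a
closed lambda-tree has only finitely many free variables, so the
translation of Section~\ref{sec:lambda} applies without regularity as
well. Hence consistent tables characterise the existence of a run on
$t^\beta$ for every closed lambda-tree $t$ of ground type. They take
the place of the calculus of~\cite{Aehlig}, which we neither use nor
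re-examine.
\end{rem}

We end by locating the two hypotheses of the theorem. Simple types are
essential only for the induction in Corollary~\ref{cor:index}. The
trivial acceptance condition enters through
Proposition~\ref{prop:inv}, by which a locally correct labelling is
already a run. For parity automata such a labelling need not be
accepting, and so the argument does not give Ong's theorem for full
monadic second order logic.

\end{document}
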